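# Multilevel Power Method: Constant-Factor Spectral Low-Rank Approximation under Arbitrary Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise power method pays only for the part of the iterate that changes. We ask whether one can likewise pay only for the part of the *matrix* that changes. Suppose a real matrix receives $T$ additive updates, such as changes to entries, rows or rank-one terms. For each fixed integer $L$, we give a randomized algorithm that maintains a rank-$k$ approximation in factored form. Its spectral-norm error is within a factor $2^{L+1}$ of optimal, down to a prescribed tolerance. In exact arithmetic, its running time is $T^{1/L}$ times the total size of the updates, up to polylogarithmic factors and a polynomial in $k$. No sparsity, sign, definiteness or monotonicity assumption is needed, and the updates may be chosen adaptively.

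This trade-off is essentially optimal among algorithms that, like ours, access the updates only through matrix-vector products. In that model, a factor $2^{L-3}$ requires $\Omega(T^{1/L})$ products per update, already for $k=1$ and in dimension polynomial in $T$.

## 1 Introduction

Dominant eigenvectors and singular vectors underlie principal component analysis, ranking and spectral embedding. The power method finds them by repeated passes over the whole matrix. Lei, Zhong and Dhillon [1] observed that much of this work is redundant: when few coordinates of $x$ change, $Ax$ can be repaired at a cost proportional to the change. They also interpreted their method as rank-one approximation of an arbitrary matrix and outlined an extension to higher rank. Later work gave further guarantees for coordinate-wise and sparsified iterations on a fixed matrix [2, 3, 4].

Often the matrix itself changes, and rerunning the power method after each change is far more wasteful. The known alternatives each have a limitation.

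- Exact eigendecomposition updates [5] cost at least $n^2$ each. Truncated updates [6, 7] are cheaper, but we know of no worst-case relative error bound for them over long update sequences.
- Linear sketches [8, 9] accept arbitrary updates. Their error depends on the Frobenius norm of the tail, which can be about $\sqrt n$ times the optimal spectral error $\sigma_{k+1}$.
- Dynamic matrix inversion maintains a $(1+\epsilon)$-approximate top eigenvalue in time $O(n^{1.407})$ per entry change, for fixed $\epsilon$ [10].
- Adil and Saranurak [11] obtain accuracy $1+\epsilon$ in polylogarithmic time per nonzero of the update. They require a positive semidefinite matrix, updates of the form $A\leftarrow A-vv^T$, and an update sequence fixed in advance.

The question behind [11] is whether a multiplicative approximation can be maintained at nearly the cost of reading the updates. We study it for arbitrary matrices and updates, with the more demanding goal of error $O(\sigma_{k+1})$. Our contributions are as follows.

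1. **An algorithm (Theorem 3.3).** We maintain a rank-$k$ approximation with error at most $2^{L+1}\max\{\sigma_{k+1},\zeta\}$, where $\zeta$ is a tolerance. For fixed $L$, the amortized overhead is $T^{1/L}$ up to polylogarithmic factors and a polynomial in $k$. For polynomially bounded entries and any fixed $\delta>0$, this gives a constant factor in time $n^{\delta}\,\mathrm{poly}(k)$ per entry change. To our knowledge no such bound was known for general matrices, even for estimating $\|A\|$. The factor is a constant, not $1+\epsilon$ as in [10, 11].

2. **A matching lower bound (Theorem 4.1).** If the updates are accessible only through matrix-vector products, then the best exponent of $T$ in the overhead, for a large constant factor $K$, is $1/(\log_2K+O(1))$. In particular, constant accuracy with polylogarithmic overhead is impossible in that model.

Several ingredients are borrowed. Rebuilding on many time scales goes back to Bentley and Saxe [12]. Keeping power iterates as witnesses until they fail is the strategy of [11]. Our averaging step is of Gilbert and Frank–Wolfe type [13], as in approximate Carathéodory theorems [14]. Schatten-norm potentials appear in [15], and our probes are Hutchinson-type trace estimators. Discarding randomness once it affects the output is the sketch switching of [16]. The lower bound uses conditioning on adaptive queries, as in [17], together with additive secret sharing and the $\chi^2$ second-moment method. The new elements are the use of averaging to control cancellation between old and recent updates, and the instance showing that a loss of a factor two per level is necessary.

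## 2 Multilevel Power Method

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_p$ for the Schatten norm, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The rank-$k$ truncated SVD of $M$ is $[M]_k$. Matrices are real and $n\times n$; rectangular ones are padded with zeros.

Updates $E_1,E_2,\dots$ arrive online, and $A_t=E_1+\dots+E_t$. An initial matrix is treated as the first update. Each update $E$ comes with a list of the indices it involves and a routine for computing $Ex$ and $E^Tx$. Its *size* $c(E)\ge1$ bounds the length of the list and the time of the routine. An entry change has size $O(1)$, and $uv^T$ has size $O(\operatorname{nnz}u+\operatorname{nnz}v)$.

We count exact arithmetic operations and Gaussian samples, and charge $O(d^3)$ for the SVD of a $d\times d$ matrix.

### 2.1 Motivation

Suppose the power method has split the matrix into a low-rank part $Z$ and a remainder $Y$. A few updates later we have
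$$A=Y+Z+D,\tag{1}$$
where $D$ consists of the recent updates and is cheap to multiply by. If $\|Y\|$ is at most about $\sigma_{k+1}(A)$, then $D$ is within about $2\sigma_{k+1}(A)$ of a low-rank matrix. We can then approximate $D$ recursively and ignore $Y$. The error doubles at each level.

The difficulty is cancellation. The recent updates may cancel $Y$, so that $\sigma_{k+1}(A)\ll\|Y\|$. They may also only appear to do so, again and again, and we cannot afford to recompute every time.

We therefore keep a few power iterates of $Y$ as probes. While the current residual agrees with $Y$ along the probes, they certify that $\|Y\|$ is small enough. When it does not, we move $Y$ a small step toward the residual. This step decreases a Schatten norm of $Y$ *even if the residual is larger than $Y$*. False alarms therefore also make progress, and there can be only polylogarithmically many alarms between scheduled rebuilds.

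### 2.2 The Algorithm

We are given a bound $T$ on the number of updates, a bound $\Lambda\ge\sum_t\|E_t\|$, and a tolerance $0<\zeta\le\Lambda$. Set
$$b=\lfloor T^{1/L}\rfloor+1,\qquad \epsilon=2^{-2L-3},\qquad \Gamma=2^{L+2}.$$
Let $p=4a+2$, where $a\ge1$ is the least integer with $n^{1/p}\le1+\epsilon$. Set
$$\eta=\frac{\epsilon}{8p\Gamma^2},\qquad \gamma=\frac{\epsilon^2}{16\Gamma^2},\qquad R=2+2\left\lceil\gamma^{-1}\ln\big(2n(\Lambda/\zeta)^p\big)\right\rceil .$$
The number $m$ of probes is fixed in Appendix A.3.

An instance $\mathrm{MPM}(j,k)$ has level $j$ and target rank $k$, and accepts fewer than $b^j$ updates. Within an instance, $A$ denotes the sum of the updates it has received. A level-0 instance receives none and reports $(M,s)=(0,0)$.

An instance of level $j\ge1$ maintains (1). It stores $Z$ as a sum of rank-one terms and $D$ as a weighted sum of recent updates, and applies $Y=A-D-Z$ implicitly. A child instance tracks $D$. We write $\Phi=\|Y\|_p^p$ and $r=4k\Gamma/\epsilon$. The full algorithm is $\mathrm{MPM}(L,k)$.

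---

**Algorithm 1** $\mathrm{MPM}(j,k)$ for $j\ge1$

*On creation:* set $Y=Z=D=0$, call Refresh, and report $(M,s)=(0,0)$. This starts the first epoch.

*On receiving an update $E$:*

1. If the number of updates received is a multiple of $b^{j-1}$, start a new epoch: set $Y=A$ and $Z=D=0$, and call Refresh. Otherwise add $E$ to $D$ and pass it to the child.
2. Let $(M',s')$ be the child's latest report. Set
$$M=Z+M',\quad s=\beta+s',\quad \hat A=[M]_k,\quad u=s+\sigma_{k+1}(M).$$
3. Try the following tests in order. If one holds, report $(M,s)$, together with $\hat A$ and $u$, and stop.
   - (a) $\beta\le\zeta$.
   - (b) $u\ge\Gamma\beta$.
   - (c) $\frac1m\sum_{i=1}^m(Yx_i)^T\big(A-\hat A-(1-2\epsilon)Y\big)x_i\ge0$.
4. *Averaging.* Set
$$Y\leftarrow(1-\eta)Y+\eta(A-\hat A),\quad Z\leftarrow(1-\eta)Z+\eta\hat A,\quad D\leftarrow(1-\eta)D.$$
Call Refresh and go to Step 2.

*Refresh:*

- **R1.** By the power method, find a unit vector $v$ with $\|Yv\|^p\ge\frac12\|Y\|^p$, and set $\beta=2^{1/p}\|Yv\|$. Compute an estimate $\tilde\Phi\in[\Phi/2,2\Phi]$.
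- **R2.** *Deflation.* If $\beta>\zeta$ and $\tilde\Phi<2r\beta^p$, move $Yvv^T$ from $Y$ to $Z$ and go to R1.
- **R3.** Draw fresh standard Gaussian vectors $g_1,\dots,g_m$. Store $x_i=(Y^TY)^ag_i$ and $Yx_i$.
- **R4.** Replace the child by a new $\mathrm{MPM}(j-1,k(R+1))$. Feed it the weighted terms of $D$, one at a time.

---

Every step preserves (1). All weights lie in $(0,1]$, so $\|A\|\le\Lambda$ in every instance.

## 3 Convergence Analysis

Let
$$W=Y(Y^TY)^{p/2-1},\qquad \psi(X)=\langle W,X\rangle/\Phi,$$
so that $\psi(Y)=1$. For a fixed matrix $X=A-\hat A$, the statistic in test (c) has mean $\Phi\cdot(\psi(X)-1+2\epsilon)$.

Call a run, or an initial portion of it, *accurate* if both of the following hold:

- Every execution of R1 meets its two guarantees.
- Whenever test (c) is evaluated with $\|X\|\le\Gamma\beta$, the statistic is within $\epsilon\Phi$ of the value above.

The first lemma bounds the number of corrections.

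**Lemma 3.1.** *In an accurate run, each epoch of $\mathrm{MPM}(j,k)$ has at most $R/2$ averaging steps and at most $kR/2$ deflations. In particular, $Z$ always has at most $kR$ rank-one terms.*

The second shows that passing any test is a certificate of accuracy.

**Lemma 3.2.** *Let $K_j=(2+6\epsilon)^j-1$. In an accurate run, every report of $\mathrm{MPM}(j,k)$ satisfies*
$$\|A-M\|\le s\le K_j\max\{\sigma_{k+1}(A),\zeta\}.$$

These give our main result.

**Theorem 3.3.** *Let $n,T\ge2$, $1\le k\le n$, $L\ge1$ and $0<\zeta\le\Lambda$. Put $\ell=\log(nT\Lambda/\zeta)$ and $\kappa=k(2^L\ell)^L$. Consider any sequence of at most $T$ updates with $\sum_t\|E_t\|\le\Lambda$, where each update may depend on all earlier outputs. For any prescribed constant $c$, the following hold with probability at least $1-(nT)^{-c}$.*

1. *After every update, $\mathrm{MPM}(L,k)$ holds a matrix $\hat A_t$ of rank at most $k$ and a number $u_t$ with*
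$$\|A_t-\hat A_t\|\le u_t\le 2^{L+1}\max\{\sigma_{k+1}(A_t),\zeta\}.$$
2. *Each update takes part in at most $T^{1/L}\kappa^{O(1)}$ matrix-vector products. The total time is at most $T^{1/L}\kappa^{O(1)}\sum_tc(E_t)$.*
3. *The singular values of $\hat A_t$ are stored explicitly. Any coordinate of one of its singular vectors can be read in time $\kappa^{O(1)}$.*

*The exponents hidden in $O(1)$ do not depend on $L$.*

For the dominant eigenvector, the error is governed by the usual eigenvalue ratio.

**Corollary 3.3.1.** *Fix $L$ and an inverse-polynomial tolerance $\zeta$. Let an $n\times n$ matrix with polynomially bounded entries undergo polynomially many entry changes, counting each initial nonzero as a change. With high probability, guarantees 1 and 3 can be maintained in amortized time $n^{2/L}\,\mathrm{poly}(k,\log n)$ per change. For $k=1$ this also provides:*

1. *an estimate of $\|A_t\|$ within a factor $2^{L+1}$, whenever $\|A_t\|\ge\zeta$;*
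2. *for symmetric $A_t\ne0$ with eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$, a unit vector whose angle $\theta$ to the dominant eigenvector satisfies*
$$\sin\theta\le 2^{L+1}\max\{|\lambda_2|,\zeta\}/|\lambda_1|.$$

## 4 Optimality of the Trade-off

The factor two lost at each level may look like slack in the triangle inequality. We show that it is necessary in the *product model*. Here the algorithm learns about the updates only through queries $(i,x)\mapsto(E_ix,E_i^Tx)$ to updates that have already arrived. Its other computation and its memory are unrestricted. Algorithm 1 works in this model.

**Theorem 4.1.** *Fix $L\ge3$. There is $c_L>0$ such that, for every sufficiently large $T$, the following holds for some $n,\Lambda\le T^{O_L(1)}$. Suppose a randomized algorithm in the product model never makes more than $q$ queries. Suppose that on every fixed sequence of $T$ updates in $\mathbb R^{n\times n}$ with $\sum_t\|E_t\|\le\Lambda$, with probability at least $2/3$, its outputs satisfy*
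$$\|A_t-\hat A_t\|\le2^{L-3}\max\{\sigma_2(A_t),1\}\quad\text{for all }t.$$
*Then $q\ge c_LT^{1+1/L}$.*

Thus for a constant factor $K\ge4$, with $k=1$ and polynomially bounded parameters, the best exponent of $T$ in the number of products per update lies between
$$\frac1{\lceil\log_2K\rceil+3}\qquad\text{and}\qquad\frac1{\lfloor\log_2K\rfloor-1}.$$

The hard instance is organized as a tree. Each node cancels the existing matrix on a subspace, except on a much smaller hidden subspace where it doubles the matrix. The hidden part cannot be seen from the node's own update. Finding it requires a fresh product with an ancestor's update, which is much more expensive.

## 5 Conclusion

A constant-factor spectral low-rank approximation of an arbitrary changing matrix can be maintained with an arbitrarily small polynomial overhead. In the product model, the required number of levels is determined up to an additive constant. Our time bounds are amortized, and we have not optimized their logarithmic factors or studied rounding errors. Theorem 4.1 does not apply to algorithms that exploit the explicit form of an entry or rank-one update. Whether these can reach polylogarithmic overhead on general matrices is left open.

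## A Appendix

### A.1 Proof of Lemma 3.1

We first record three consequences of accuracy. After R1,
$$\|Y\|^p\le\beta^p\le2\|Y\|^p.\tag{2}$$
If Refresh ends with $\beta>\zeta$, then
$$\Phi\ge r\beta^p,\quad\text{and in particular}\quad\|Y\|_p\ge\beta.\tag{3}$$
Finally, $A-M=Y+(D-M')$. By (2) and induction on the level, after Step 2 we have
$$\|A-M\|\le s,\qquad\|A-\hat A\|\le u.\tag{4}$$

We show that both kinds of correction decrease $\Phi$.

**Deflation.** Let $S=Y^TY$. For any orthonormal basis $(e_i)$, Jensen's inequality gives $\sum_i(e_i^TSe_i)^{p/2}\le\operatorname{tr}S^{p/2}$. Take the basis consisting of $v$ and an eigenbasis of the compression of $S$ to $v^\perp$. This yields
$$\|Y(I-vv^T)\|_p^p\le\Phi-\|Yv\|^p=\Phi-\beta^p/2.$$
A deflation occurs only if $\Phi<4r\beta^p$. It therefore multiplies $\Phi$ by at most $1-1/(8r)\le1-\gamma/k$.

**Averaging.** Let $X=A-\hat A$. Since test (a) failed, (3) holds. Since test (b) failed, (4) gives $\|X\|\le\Gamma\beta$. Since test (c) failed, accuracy gives $\psi(X)\le1-\epsilon$.

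The step adds $H=\eta(X-Y)$ to $Y$. We have $\|X\|_p\le n^{1/p}\Gamma\beta\le(1+\epsilon)\Gamma\|Y\|_p$. Hence $\rho=\|H\|_p/\|Y\|_p$ satisfies
$$p\rho\le2p\eta\Gamma=\epsilon/(4\Gamma)\le1.$$Expand $\operatorname{tr}\big((Y+H)^T(Y+H)\big)^{p/2}$ into $2^p$ words. Each of the $p$ words with one factor $H$ or $H^T$ has trace $\langle W,H\rangle$. By Hölder's inequality, a word with $i$ such factors has trace at most $\Phi\rho^i$. Also $(1+\rho)^p-1-p\rho\le(p\rho)^2$. Therefore
$$\frac{\|Y+H\|_p^p}{\Phi}\le1+p\eta\big(\psi(X)-1\big)+(p\rho)^2\le1-\frac{\epsilon^2}{8\Gamma^2}+\frac{\epsilon^2}{16\Gamma^2}=1-\gamma.$$

**Counting.** An epoch starts with $\Phi\le n\Lambda^p$, and within the epoch only these two operations change $Y$. Both require $\beta>\zeta$, which by (2) implies $\Phi>\zeta^p/2$. With $h=\gamma^{-1}\ln(2n(\Lambda/\zeta)^p)$, there are at most $h+1\le R/2$ averaging steps and at most $kh+1\le kR/2$ deflations. An averaging step adds at most $k$ terms to $Z$, and a deflation adds one. ∎

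### A.2 Proof of Lemma 3.2

Our choice of $\epsilon$ gives $(1+3\epsilon)^L\le1+6\epsilon L\le1+2^{-L-1}$. Consequently
$$2K_L+1\le2^{L+1},\qquad 4(K_{j-1}+1)\le\Gamma\quad(1\le j\le L).\tag{5}$$

The first inequality of the lemma is (4). We prove the second by induction on $j$, the case $j=0$ being trivial. Write $\sigma=\max\{\sigma_{k+1}(A),\zeta\}$.

We have $D=A-Z-Y$ and $\operatorname{rank}Z\le kR$. Weyl's inequality gives $\sigma_{k(R+1)+1}(D)\le\sigma_{k+1}(A)+\beta$. The induction hypothesis for the child then yields
$$s=\beta+s'\le\beta+K_{j-1}(\sigma+\beta).\tag{6}$$
It suffices to show that each test implies $\beta\le(1+6\epsilon)\sigma$, since (6) then gives $s\le K_j\sigma$. For test (a) this is immediate.

**Test (b).** By (4), $\sigma_{k+1}(M)\le\sigma+s$. Using (5) and (6),
$$\Gamma\beta\le u\le2s+\sigma\le2(K_{j-1}+1)(\sigma+\beta)\le\tfrac\Gamma2(\sigma+\beta).$$
Thus $\beta\le\sigma$.

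**Test (c).** Here tests (a) and (b) have failed. So (3) holds, and $X=A-\hat A$ satisfies $\|X\|\le\Gamma\beta$. Accuracy gives $\psi(X)\ge1-3\epsilon$.

Hölder's inequality, (2) and (3) give
$$\frac{\|W\|_1}{\Phi}=\frac{\|Y\|_{p-1}^{p-1}}{\|Y\|_p^p}\le\frac{n^{1/p}}{\|Y\|_p}\le\frac{1+\epsilon}\beta,\qquad\frac{\|W\|}\Phi\le\frac1{r\beta}.$$
Split $X=(A-[A]_k)+([A]_k-\hat A)$. The first term has norm at most $\sigma$. The second has rank at most $2k$ and norm at most $\sigma_{k+1}(A)+\|X\|\le2\Gamma\beta$. Hence
$$1-3\epsilon\le\psi(X)\le\frac{(1+\epsilon)\sigma}\beta+\frac{4k\Gamma}r=\frac{(1+\epsilon)\sigma}\beta+\epsilon.$$
Since $\epsilon\le1/32$, we conclude that $\beta\le\frac{1+\epsilon}{1-4\epsilon}\sigma\le(1+6\epsilon)\sigma$. ∎

### A.3 Proof of Theorem 3.3

**Error.** In an accurate run, (4), (5) and Lemma 3.2 give
$$\|A-\hat A\|\le u\le2s+\sigma\le(2K_L+1)\sigma\le2^{L+1}\sigma.$$

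**Probability of accuracy.** We use two standard facts.

- From a Gaussian start, $O(\xi^{-1}\log(n/(\xi\delta)))$ power iterations on a positive semidefinite matrix give Rayleigh quotient at least $(1-\xi)\lambda_{\max}$, with probability at least $1-\delta$ [18].
- For a fixed matrix $F$, independent standard Gaussian vectors $g_i$, and $0<\xi\le1$, the Hanson–Wright inequality [19] gives
$$\Pr\Big[\big|\tfrac1m\textstyle\sum_ig_i^TFg_i-\operatorname{tr}F\big|>\xi\|F\|_F\Big]\le2e^{-\Omega(m\xi^2)}.\tag{7}$$

For R1, apply the first fact to $Y^TY$ with $\xi=1/p$, and the second to $F=(Y^TY)^{p/2}$ with $\xi=1/2$. Both use fresh randomness, so they apply conditionally on the past.

For a fixed $X$, the statistic in test (c) has the form in (7), with
$$F=(Y^TY)^aY^T\big(X-(1-2\epsilon)Y\big)(Y^TY)^a.$$
If $\|X\|\le\Gamma\beta$, then (2) and (3) give $\|F\|_F\le\Phi^{1/2}(\Gamma+1)\beta^{p/2}\le2\Gamma\Phi$. So $m=O(\Gamma^2\epsilon^{-2}\log(1/\delta))$ probes give error at most $\epsilon\Phi$, with probability at least $1-\delta$.

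We must justify treating $X$ as fixed. One set of probes influences the execution, including the adversary, only through the outcomes of test (c). Consider the modified execution in which every test using this set is declared passed. It tests at most $T+1$ matrices $X$ with this set. Conditionally on the history before the set was drawn, these matrices are independent of it. The real execution agrees with the modified one until the first failed test, at which point the set is discarded. A union bound over the modified execution therefore covers every real use of the set.

By Lemma 3.1, at most $(T\kappa)^{O(1)}$ executions of R1 and R3 occur before the first inaccuracy. We may therefore take $\delta=(nT\kappa)^{-O(1)}$. Then $p$, $R$, $m$ and the number of power iterations are all $(2^L\ell)^{O(1)}$.

**Representation.** At most one instance per level is alive at a time, and all target ranks are at most $k(R+1)^L$. Hence only $\kappa^{O(1)}$ factor and probe vectors are stored. Each is supported on the indices involved in its instance's updates, and is kept in a balanced search tree.

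We maintain all inner products between stored vectors. A new vector's inner products are computed by scanning its own support. The matrix $M$ is the sum of the matrices $Z$ at the current level and below. From the inner products we can therefore compute its SVD in time $\kappa^{O(1)}$, with singular vectors expressed as combinations of stored vectors. This proves statement 3.

The same table gives the terms $(Yx_i)^T\hat Ax_i$. The terms $(Yx_i)^TAx_i$ are computed at each Refresh and then maintained using $m$ products with each incoming update.

**Cost.** Consider an instance whose updates have total size $C\ge1$. It has at most $b$ epochs, each with $\kappa^{O(1)}$ products with $Y$ or $Y^T$. Such a product uses each update once and takes time $\kappa^{O(1)}C$. Forming new factors, updating the inner products and running the tests fit within the same total. Excluding its children, the instance thus takes time $b\kappa^{O(1)}C$ and uses each update $b\kappa^{O(1)}$ times.

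Instances that receive no update are charged to the Refresh that created them. An update is passed to children only during its own epoch, and so to at most $R$ of them. It therefore reaches at most $LR^L=\kappa^{O(1)}$ instances. Since $b\le2T^{1/L}$, statement 2 follows. ∎

### A.4 Proof of Corollary 3.3.1

Restart after every $n^2$ changes, supplying the current matrix as the first update. Then $T=n^2+1$ and $\Lambda=n^{O(1)}$. The cost of that first update is charged to the preceding changes.

For the norm, Lemma 3.2 gives $\|A\|\le\|M\|+s\le\|A\|+2s$. By (5), this is at most $2^{L+1}\|A\|$ when $\|A\|\ge\zeta$.

For the eigenvector, let $x$ be a unit vector whose span contains the range of $\hat A$. If $v_1$ is a unit dominant eigenvector, then
$$|\lambda_1|\sin\theta=\|(I-xx^T)Av_1\|=\|(I-xx^T)(A-\hat A)v_1\|\le\|A-\hat A\|.\qquad∎$$

### A.5 Proof of Theorem 4.1

A Gaussian matrix below has independent standard normal entries. Distances between distributions are in total variation. We use the fact that Gaussians with covariance $\nu^2I$ and means at Euclidean distance $y$ are at distance at most $y/\nu$.

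We first show that earlier queries cannot detect a small reflection introduced later.

**Lemma A.1.** *For all $\tau,\delta\in(0,1)$ there is $C$ with the following property. Let $q,h\ge1$, $d\ge C(qh)^2$ and $\nu\ge\tau/\sqrt d$. Take independent $d\times d$ matrices $X,P,G$, where $X$ is Haar orthogonal, $P$ projects onto a uniformly random $h$-dimensional subspace, and $G$ is Gaussian. An observer makes $q$ adaptive products with $X$ or $X^T$, and is then shown either*
$$X+\nu G\qquad\text{or}\qquad X(I-2P)+\nu G.$$
*The two distributions of the observer's view are at distance at most $\delta$.*

*Proof.* Condition on the answers. They specify $X$ on a subspace of dimension at most $q$, which we may enlarge to dimension $q$. Subject to this, $X$ remains Haar distributed. After known changes of basis, we may assume $X=\operatorname{diag}(I_q,X')$ with $X'$ Haar.

Let $P_{11}$ be the leading $q\times q$ block of $P$, and let $\alpha=3qh/(\delta d)$. For large $C$ we have $\alpha\le1/2$. Since $\mathbb E\operatorname{tr}P_{11}=qh/d$, conditioning on $\operatorname{tr}P_{11}\le\alpha$ costs distance at most $\delta/3$.

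On this event, the first $q$ rows of the orthogonal matrix $I-2P$ are $\big[(I-SS^T)^{1/2},\,S\big]$, where $S=-2P_{12}$. We have $\|S\|_F^2\le4\alpha$, and the law of $S$ is invariant under right multiplication by orthogonal matrices. The matrix
$$F=\begin{pmatrix}(I-SS^T)^{1/2}&S\\-S^T&(I-S^TS)^{1/2}\end{pmatrix}$$
is orthogonal and has the same first $q$ rows. By invariance of $X'$, the matrices $X(I-2P)$ and $XF$ have the same law. Revealing $X$, it suffices to compare $F+\nu G$ with $I+\nu G$.

Put
$$J=\begin{pmatrix}0&S\\-S^T&0\end{pmatrix}.$$
Since $1-\sqrt{1-y}\le y$ on $[0,1]$, we have $\|F-I-J\|_F\le2\|S\|_F^2\le8\alpha$. Replacing $F$ by $I+J$ therefore costs distance at most $8\alpha/\nu\le24/(\delta\tau\sqrt C)$.

It remains to compare $J+\nu G$ with $\nu G$. With $S'$ an independent copy of $S$, their $\chi^2$-divergence satisfies
$$1+\chi^2=\mathbb E\exp\big(2\langle S,S'\rangle/\nu^2\big).$$
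Rotate $S'$ on the right by an independent Haar matrix, and condition on the original rows $s_i,s_i'$. The inner product becomes $\sum_i\|s_i\|\|s_i'\|\omega_i$, where each $\omega_i$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{d-q}$. The weights sum to at most $4\alpha$. Convexity and the bound $\mathbb Ee^{y\omega_i}\le e^{y^2/(2(d-q))}$ give
$$1+\chi^2\le\exp\frac{32\alpha^2}{\nu^4(d-q)}\le\exp\Big(O\big(1/(\delta^2\tau^4C)\big)\Big).$$
Taking $C$ large proves the lemma. ∎

**The instance.** Let $K=2^{L-3}$ and $b=\lfloor(T/(L+1))^{1/L}\rfloor$. Suppose for contradiction that the algorithm makes at most $q=\lfloor b^{L+1}/20\rfloor$ queries. For a sufficiently large integer $C'=C'(L)$, put
$$d_L=1,\qquad d_j=C'(qb\,d_{j+1})^2,\qquad n=d_0.$$
Then $n\le T^{O_L(1)}$.

Take the complete $b$-ary tree of depth $L$, traversed in preorder. Assign $\mathbb R^n$ to the root. Inside the space $V_w$ of a node $w$ at depth $j$, choose uniformly at random $b$ mutually orthogonal subspaces of dimension $d_{j+1}$ for its children. Let $P_w$ project onto $V_w$, and let $O$ be an independent Haar orthogonal matrix.

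For a leaf $z$, let $\mathcal T_z$ be the subtree consisting of $z$ and all earlier nodes. The full tree is one of these. Each such tree $\mathcal T$ defines a random input as follows. Put $\Delta_{\rm root}=O$. For $w\in\mathcal T$ at depth $j\ge1$, put
$$\Delta_w=O\Big(2^j\sum_{\substack{c\in\mathcal T\\ c\text{ child of }w}}P_c\;-\;2^{j-1}P_w+N_w\Big).\tag{8}$$
Here $N_w=0$ for leaves. Otherwise $N_w=P_wG_wP_w/(30L\sqrt{d_j})$, with independent Gaussian matrices $G_w$.

The matrices $\Delta_w$ arrive in preorder. A node at depth $j$ is delivered as $m_j=b^{L-j}$ consecutive updates, called its *pieces*:
$$E_{w,i}=\Delta_w/m_j+\mu\,(G_{w,i}-\bar G_w),\qquad\mu=2^Ln.$$
The *masks* $G_{w,i}$ are independent Gaussian matrices with average $\bar G_w$, so the pieces sum to $\Delta_w$. There are at most $(L+1)b^L\le T$ pieces, and we pad with zero updates.

A $d\times d$ Gaussian matrix has norm above $3\sqrt d$ with probability at most $e^{-d/2}$. For large $T$, with probability at least $0.99$, we therefore have $\sum_t\|E_t\|\le\Lambda:=2^{L+3}Tn^2$ and $\|N_w\|\le1/(10L)$ for all $w$. Nodes of equal depth have orthogonal spaces. On this event, any sum of distinct $N_w$ thus has norm at most $0.1$.

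**Step 1: two inputs that must be distinguished.** Let $z$ be a leaf with a next sibling $z^+$, and let $t$ be the time at which $z$ arrives. The terms in (8) telescope. For $\mathcal T_z$, the matrix $A_t$ without the noise terms is
$$O\Big(I-\sum_{w\text{ arrived, depth }1}P_w\Big),$$
which has norm at most $1$. For $\mathcal T_{z^+}$ there is one additional term, $2^{L-1}OP_{z^+}$. It has rank one and is orthogonal to the first.

Call the output *small* if $\|\hat A_t\|\le1.1(K+1)$. For $\mathcal T_z$ we have $\|A_t\|\le1.1$, so a correct output is small. For $\mathcal T_{z^+}$ we have $\sigma_2(A_t)\le1.1$ and $\|A_t\|\ge4K-0.1$. A correct output then has norm at least $2.9K-0.1$ and is not small. Hence
$$\Pr\nolimits_{\mathcal T_z}[\text{small}]\ge0.66,\qquad\Pr\nolimits_{\mathcal T_{z^+}}[\text{small}]\le0.34.\tag{9}$$

Let $w_0,\dots,w_L=z$ be the path from the root. Call $z$ *checked* if, for some $i\le L-2$, every piece of $w_i$ is queried between the arrival of the first piece of $w_{i+1}$ and the output at time $t$. The *stopped view* is the algorithm's view through that output, cut off just before the answer to any query that makes $z$ checked.

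Steps 2 and 3 prove the following claim: *the stopped views for $\mathcal T_z$, $\mathcal T_{z^+}$ and the full tree are pairwise at distance at most $0.02$.*

**Step 2: an incomplete set of pieces reveals almost nothing.** Fix $i\le L-2$ and write $w=w_i$. Condition on all the matrices $\Delta$ and on all randomness other than the masks of $w$.

Before $w_{i+1}$ begins to arrive, answer a query $x$ to a piece of $w$ by revealing the products of $x$ with $\Delta_w$, with all its masks, and with their transposes. At the end of this period, let $\Pi$ project onto the orthogonal complement of these query vectors. Every piece is now known except for its block $\Pi E_{w,\cdot}\Pi$. By Gaussian conditioning, the corresponding blocks of the masks are still independent Gaussians.

Afterwards, reveal a piece's entire unknown block when that piece is first queried. The stopped view uses at most $m_i-1$ blocks. The blocks are exchangeable, so in order of first use they have the law of the first $m_i-1$ blocks.

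In each matrix position, these $m_i-1$ blocks have covariance $\mu^2(I-\mathbf 1\mathbf 1^T/m_i)\succeq(\mu^2/m_i)I$. Each has mean $\Pi\Delta_w\Pi/m_i$. Replacing the means by zero therefore costs distance at most $\|\Delta_w\|_F/\mu$, whose expectation is at most $n^{-1/2}$.

Make this replacement for each $i\le L-2$ in turn. Up to distance $L/\sqrt n$, the stopped view is then produced by a simulator, the same for all three trees, which generates the masks itself. The simulator has three properties:

- It makes at most $q$ direct queries to the matrices $\Delta_w$.
- It never queries $\Delta_w$ before $w$ begins to arrive.
- For $i\le L-2$, it never queries $\Delta_{w_i}$ after $w_{i+1}$ begins to arrive.

**Step 3: later children are hidden.** Among the matrices that have arrived by time $t$, the three inputs differ only in $\Delta_{w_1},\dots,\Delta_{w_{L-1}}$. The difference is which later siblings of $w_{j+1}$ occur in the sum (8) for $w_j$. We remove these terms one level at a time.

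Fix $1\le j\le L-1$, and let $P$ be the sum of the projectors being removed. Let $V'$ be the orthogonal complement, within $V_{w_j}$, of the spaces of $w_{j+1}$ and its earlier siblings. Condition on:

- all spaces, except those of the later siblings of $w_{j+1}$ and their descendants;
- the restriction of $O$ to $V'^\perp$;
- all noise terms other than $N_{w_j}$ that belong to arrived nodes.

Then $X=O|_{V'}$ is a Haar isometry between known spaces. Independently, $P$ projects onto a uniform subspace of $V'$ of dimension at most $bd_{j+1}$. Also $\dim V'\ge d_j/2$.

Among arrived nodes, only $w_0,\dots,w_j$ have matrices that depend on $X$. A query to one of $\Delta_{w_0},\dots,\Delta_{w_{j-1}}$ can be answered with one product with $X$ and one with $X^T$. By Step 2, all such queries precede every query to $\Delta_{w_j}$.

Now reveal $\Delta_{w_j}$ entirely when it begins to arrive. Its block from $V'$ to $OV'$ is
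$$-2^{j-1}X(I-2P)+\frac{G}{30L\sqrt{d_j}}\qquad\text{or}\qquad-2^{j-1}X+\frac{G}{30L\sqrt{d_j}},$$
according to whether the terms are present or removed. Here $G$ is Gaussian and independent of $X$, by rotation invariance. The other blocks are known matrices plus independent noise.

Apply Lemma A.1 with $2q$ products, $\tau=2^{-L}/(30L)$ and $\delta=1/(100L)$. For $C'$ large, the removal changes the simulator's view by at most $\delta$. Any two of the three inputs are linked by at most $L$ such removals or their reverses. Their stopped views are therefore at distance at most $0.01+2L/\sqrt n\le0.02$. This proves the claim.

**Step 4: counting queries.** Suppose that on the full tree, $z$ is checked with probability at most $0.1$. By the claim, it is checked with probability at most $0.12$ on $\mathcal T_z$. By (9), the event "unchecked and small" then has probability at least $0.54$ on $\mathcal T_z$ and at most $0.34$ on $\mathcal T_{z^+}$. This event is determined by the stopped view, which contradicts the claim.

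At least half of the leaves have a next sibling. So on the full tree, the expected number of checked leaves exceeds $b^L/20$.

Call a node at depth $i+1$ *inspected* if all $b^{L-i}$ pieces of its parent are queried while its own subtree is being processed. Distinct inspected nodes account for disjoint sets of queries, because either their parents differ or their time intervals are disjoint. Such a node has $b^{L-i-1}$ leaves below it, and every checked leaf lies below an inspected node.

The number of queries is therefore at least $b$ times the number of checked leaves. Its expectation exceeds $b^{L+1}/20\ge q$, a contradiction. Since $b^{L+1}=\Omega_L(T^{1+1/L})$, the theorem follows. ∎

### A.6 Choice of $L$

Consider entry changes with polynomially bounded parameters and $k=1$. Taking $L=2$ gives a factor $8$ in amortized time $n\,\mathrm{polylog}(n)$, which is the cost of polylogarithmically many of the dense column operations in [1]. Any constant $L>2/\delta$ gives a constant factor in time $O(n^\delta)$. Theorem 3.3 also allows $L$ to grow. For example, $L=\lceil\log_2\log_2n\rceil$ gives a factor $O(\log n)$ in time $n^{O(1/\log\log n)}$.
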